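\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CFMC}{\textsc{Collision-Free Movement to Connectivity}\xspace}
\newcommand{\HS}{\textsc{Hitting Set}\xspace}

\title{Two Robots Meeting on a Grid: A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CFMC, main robots have to reach a connected set of vertices of a graph that they share with other, obnoxious robots, within a given total number of moves. The main hardness theorem of Molter and Zehavi [arXiv '26], who introduced the problem, states that it is NP-hard for two main robots on a grid, that is, on a subgraph of the square lattice.

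We give a short proof of this theorem in the same model, where robots may move simultaneously. We reduce directly from \HS, and the grid is a union of explicitly given rectangles. No planar source problem, graph embedding, or equalization of path lengths is needed. The reduction also excludes polynomial-time constant-factor approximations in this setting, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A robot in a crowded environment has to pay for its own route and for clearing that route. On graphs, this is modeled by \emph{main robots}, which have a task, and \emph{obnoxious robots}, which only take up space. The \emph{energy} of a plan is the total number of moves of robots of both kinds. Two types of tasks have been considered:
\begin{enumerate}
\item Every main robot has to reach its own destination~\cite{PRST94,DEGKR24,DEGKLR26}.
\item The main robots have to reach any formation with a given property, such as connectivity. This was first studied with collisions permitted~\cite{DHMSGZ09}, and recently by Molter and Zehavi~\cite{MZ26} with collisions forbidden.
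\end{enumerate}
The smallest interesting case of the second task asks two robots to become neighbors on a grid. The main hardness theorem of Molter and Zehavi~\cite[Theorem~2]{MZ26} concerns this case, and their reduction is the only earlier one for it that we know. It starts from \textsc{Linked Planar 3-SAT}~\cite{Pilz19} and builds a planar instance. It then replaces the variable and clause gadgets by grid versions, and routes the connections between them along winding paths of matching lengths.

\subsection{Our Contributions}

We prove the theorem with a single construction and three short lemmas. Here $k$ is the number of main robots, and the model is exactly that of~\cite{MZ26} (see Section~\ref{sec:prelims}).

\begin{theorem}\label{thm:main}
\CFMC is NP-hard on grids with $k=2$. This holds already for induced subgraphs of the square lattice.
\end{theorem}

The only outside fact in the proof is the NP-hardness of \HS. This independence from~\cite{MZ26} matters, since their clause gadget appears to admit an unintended shortcut (Remark~\ref{rem:shortcut}). Our reduction preserves the optimum up to scaling and rounding, which gives the following as well.

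\begin{corollary}\label{cor:approx}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for \CFMC finds a plan whose energy is within a constant factor of the minimum, even on grids with $k=2$.
\end{corollary}

\subsection{Further Related Work}

Papadimitriou et al.~\cite{PRST94} showed that routing one robot among movable obstacles is NP-hard on planar graphs. Regarding free vertices as a resource that has to be brought to narrow passages is an idea already present in their work. Deligkas et al.~\cite{DEGKR24,DEGKLR26} studied the parameterized complexity of the version with destinations.

We borrow two standard ideas. The first is to encode a covering problem by a path that crosses one layer per constraint and pays once for each color that it uses; see, e.g., Eiben and Kanj~\cite[Theorem~3.1]{EK17}. The second is to bound a cost from below by counting crossings of nested cuts, as in moat-packing arguments~\cite{GW95}. Our part is to implement this one-time payment with robots on a grid.

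\section{Overview of Results and Techniques}

The grid looks like a building, with one horizontal \emph{floor} above another and one vertical \emph{shaft} for each element of the universe (Figure~\ref{fig:grid}). One main robot starts on the lowest floor and the other on the highest. Almost all vertices are occupied. A robot still travels cheaply wherever the grid has width two, because four robots can rotate around a unit square. To pass a stretch of width one, it needs about as many free vertices as the stretch is long.

Between floors $i-1$ and $i$, a shaft has a short narrow stretch if its element belongs to the $i$th set, and a prohibitively long one otherwise. The only free vertices lie deep below the building, at the bottom of each shaft. Bringing them up is by far the largest expense. Afterwards they can be reused cheaply on all levels of their own shaft, but the other shafts are too far away. The energy therefore counts the shafts in use, and these form a hitting set.

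\section{Preliminaries and Known Results}\label{sec:prelims}

\paragraph{Grids.}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $[n]$ for $[1,n]$. The \emph{square lattice} has vertex set $\mathbb{Z}^2$ and joins points at distance one. A \emph{grid} is a finite subgraph of it. The vertex $(x,y)$ lies in \emph{row} $y$.

\paragraph{Problem Definition.}
Robots start on distinct vertices of a graph. In each step, all robots act simultaneously, and each either waits or makes a \emph{move} to a neighboring vertex. A \emph{movement plan} is a finite sequence of steps. It is \emph{collision-free} if no two robots ever share a vertex or traverse the same edge in the same step. As in~\cite{MZ26}, this permits the robots on a fully occupied cycle to advance along it together. The \emph{length} (or energy) of a plan is its total number of moves.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
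\CFMC\\[3pt]
\emph{Input:} A graph $G=(V,E)$, disjoint sets $R,O\subseteq V$ of starting vertices of the main and the obnoxious robots, and an integer $c$.\\
\emph{Question:} Does some collision-free movement plan of length at most $c$ leave the main robots on a vertex set that induces a connected subgraph?
\end{minipage}}
\end{center}

For $k=|R|=2$, the main robots have to end on adjacent vertices. We call a collision-free plan that achieves this a \emph{meeting plan}.

\paragraph{Hitting Set.}
Given nonempty sets $S_1,\dots,S_m\subseteq[n]$ and $h\in[n]$, \HS asks for a set $J\subseteq[n]$ of size at most $h$ that intersects every $S_i$. This is \textsc{Set Cover} with the roles of sets and elements exchanged. It is NP-hard~\cite{Karp72}. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a hitting set whose size is within a constant factor of the minimum~\cite{BGLR93}; we use this only for Corollary~\ref{cor:approx}. By repeating the list, we assume that \emph{every set occurs at least twice} among $S_1,\dots,S_m$.

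\section{Hardness on Grids}

\begin{construction}\label{con:grid}
Given an instance of \HS, put
\[
N=40nm,\qquad g=N+2,\qquad H=N^3,\qquad x_j=3jH,\qquad y_i=iN^2 .
\]
Let $G$ be the subgraph of the square lattice induced by the union $V$ of the following rectangles.
\begin{itemize}
\item For $i\in[0,m]$, \emph{floor} $i$ is $[0,x_n+1]\times\{y_i-1,y_i\}$.
\item For $j\in[n]$, \emph{shaft} $j$ is $\{x_j\}\times[-H-g,\,y_m]$.
\item For $i\in[m]$ and $j\in S_i$, shaft $j$ has a \emph{widening} $\{x_j+1\}\times[y_{i-1}+g,\,y_i]$.
\end{itemize}
The main robots $r_1$ and $r_2$ start on $(1,0)$ and $(0,y_m)$. The lowest $g$ vertices of each shaft are free, and all remaining vertices hold obnoxious robots. Finally, $c=(h+1)N^4-1$.
\end{construction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.95]
\foreach \y in {0,1.6,3.2} {\fill[gray!60] (0,\y-.2) rectangle (9.2,\y);}
\foreach \x in {3,6,9} {
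  \fill[gray!60] (\x,-1.4) rectangle (\x+.1,3.2);
  \draw[fill=white] (\x,-1.9) rectangle (\x+.1,-1.4);
}
\foreach \x/\y in {3/0,6/0,6/1.6,9/1.6} {
  \fill[gray!60] (\x+.1,\y+.5) rectangle (\x+.2,\y+1.6);
}
\fill[blue] (.1,-.12) rectangle (.26,.04);
\fill[blue] (-.04,3.08) rectangle (.12,3.24);
\node at (.2,.3) {$r_1$};
\node at (.05,3.5) {$r_2$};
\foreach \i/\y in {0/0,1/1.6,2/3.2} {\node[left] at (-.2,\y-.1) {\small floor \i};}
\foreach \j/\x in {1/3,2/6,3/9} {\node at (\x+.05,-2.2) {\small shaft \j};}
\draw[dashed,red] (5.2,3.5) -- (5.2,-.85) -- (6.9,-.85) -- (6.9,3.5);
\node[red,right] at (6.9,-.7) {\small $Z_{2,d}$};
\end{tikzpicture}
\caption{Construction~\ref{con:grid} for $S_1=\{1,2\}$ and $S_2=\{2,3\}$, not to scale and without the repeated sets. Gray vertices hold obnoxious robots and white ones are free. The dashed line bounds one of the zones in the proof of Lemma~\ref{lem:lower}.}
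\label{fig:grid}
\end{figure}

All coordinates are polynomial in $n$ and $m$, so the construction takes polynomial time. We first turn hitting sets into plans.

\begin{lemma}\label{lem:upper}
If $J$ is a hitting set, then there is a meeting plan of length less than $(|J|+1)N^4$.
\end{lemma}

\begin{proof}
At the end of each operation below, the free vertices form one \emph{gap} of $g$ consecutive vertices in each shaft. We use two operations, both collision-free. A gap is \emph{raised} by one row when the robot directly above it walks down to its lowest vertex, which takes $g$ moves. The robot $r_1$ \emph{rides} along an edge of a fully occupied unit square when the four robots on that square rotate, which takes four moves and changes no gap.

The plan has rounds $i=1,\dots,m$. At the start of round $i$, robot $r_1$ is on $(1,y_{i-1})$ and all gaps are below floor $i-1$. Choose $j\in J\cap S_i$ and proceed as follows.
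\begin{enumerate}
\item Raise the gap of shaft $j$ until it occupies the rows $[y_{i-1}+1,\,y_{i-1}+g]$.
\item Let $r_1$ ride along floor $i-1$ to $(x_j,y_{i-1})$.
\item Let $r_1$ walk up through the gap to $(x_j,y_{i-1}+g)$. This lowers the gap by one row.
\item Let $r_1$ ride up to $(x_j,y_i)$ using the widening, and then along floor $i$ to $(1,y_i)$.
\end{enumerate}
The rides use only squares that avoid the gaps and the column $x=0$. Hence $r_2$ never moves, and after round $m$ the main robots are adjacent.

In each round, $r_1$ traverses at most $2x_n+N^2\le 7nH$ edges, at a cost of at most four moves each. This gives at most $28nmH$ moves in total. Only the gaps of shafts in $J$ are raised. The lowest vertex of such a gap starts in row $-H-g$, never gets above row $y_{m-1}+1$, and is lowered at most $m$ times. So the gap is raised at most $H+g+y_{m-1}+1+m\le H+mN^2$ times, which costs at most
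\[
(N+2)(H+mN^2)\le N^4+4mH
\]
moves. The length of the plan is thus at most $|J|N^4+32nmH$, and $32nmH<NH=N^4$.
\end{proof}

For the converse, we show that passing a narrow stretch forces robots out of any full region around it. A move \emph{exits} a set $Z\subseteq V$ if it leads from a vertex in $Z$ to a vertex outside $Z$.

\begin{lemma}\label{lem:narrow}
Let $Z\subseteq V$ be fully occupied initially, and let $Z$ have exactly one vertex in each of the rows $a,\dots,b$, where $a<b$. If, in a collision-free plan, some robot $r$ travels from row $a$ to row $b$ or vice versa without leaving $Z$, then at least $b-a$ moves of the plan exit $Z$.
\end{lemma}

\begin{proof}
By symmetry, assume that $r$ travels upward. Consider a minimal time interval in which it gets from row $a$ to row $b$ within $Z$. During this interval $r$ stays in the rows $[a,b]$. A robot that starts the interval above $r$ and stays in $Z$ remains above $r$. Otherwise the two would share a row or exchange rows in one step, and either is a collision because these rows have only one vertex in $Z$.

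Let $A$ be the number of vertices of $Z$ above row $a$. Let $e_0$ and $e_1$ count the moves that exit $Z$ before and during the interval, respectively. When the interval begins, at most $e_0$ vertices of $Z$ are free, so $Z$ holds at least $A-e_0$ robots above $r$. At least $A-e_0-e_1$ of them stay in $Z$ throughout the interval, and hence finish it above row $b$. There are only $A-(b-a)$ vertices of $Z$ above row $b$, so $e_0+e_1\ge b-a$.
\end{proof}

\begin{lemma}\label{lem:lower}
From a meeting plan of length $L$, one can compute in polynomial time a hitting set of size at most $L/N^4$.
\end{lemma}

\begin{proof}
For $j\in[n]$ and $d\in[H]$, define the \emph{zone}
\[
Z_{j,d}=\{(x,y)\in V : |x-x_j|\le d \text{ and } y\ge -d\}.
\]
All zones are fully occupied initially. Zones of different shafts are disjoint, and for $d<H$ all neighbors of $Z_{j,d}$ lie in $Z_{j,d+1}$. Therefore \emph{each move exits at most one zone}.

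For $i\in[m]$, let \emph{layer} $i$ consist of the vertices in the rows $[y_{i-1}+1,\,y_i-2]$, which are the rows between floors $i-1$ and $i$. Each connected component of a layer lies in $Z_{j,1}$ for some $j$. We say that a robot \emph{crosses} the layer \emph{at shaft $j$} if it travels within this component from the lowest row to the highest or vice versa.

Let $p$ be the final row of $r_1$. If $p\ge y_i$, then $r_1$ has crossed layer $i$. If $p<y_{i-1}$, then $r_2$ ends in row $y_{i-1}$ or lower and has crossed layer $i$. So all layers, except possibly the one with $y_{i-1}\le p<y_i$, are crossed by a main robot. Let $J$ be the set of shafts at which these crossings take place.

Suppose first that some layer $i$ is crossed at a shaft $j\notin S_i$. Each of the $H$ zones of shaft $j$ has exactly one vertex in each of the $N^2-2$ rows of this layer. By Lemma~\ref{lem:narrow}, each of these zones is exited at least $N^2-3\ge nN$ times. Hence $L\ge nNH=nN^4$, and we output $[n]$.

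Otherwise $J$ intersects $S_i$ for all but at most one index $i$. As every set is listed twice, $J$ is a hitting set. For $j\in J$, take a layer that is crossed at shaft $j$. Each of the $H$ zones of shaft $j$ has exactly one vertex in each of the lowest $g-1=N+1$ rows of this layer. By Lemma~\ref{lem:narrow}, each of these zones is exited at least $N$ times. Hence $L\ge |J|NH=|J|N^4$, and we output $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph of Construction~\ref{con:grid} is an induced subgraph of the square lattice, and $k=2$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the minimum size $\tau$ of a hitting set and the minimum length $\mathrm{OPT}$ of a meeting plan satisfy
\[
\tau N^4\le \mathrm{OPT}<(\tau+1)N^4 .
\]
Thus $\mathrm{OPT}\le c=(h+1)N^4-1$ if and only if $\tau\le h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, a meeting plan of length at most $\alpha\cdot\mathrm{OPT}$ yields in polynomial time a hitting set of size at most $\alpha(\tau+1)\le 2\alpha\tau$. For constant $\alpha$, a polynomial-time algorithm finding such plans would therefore imply $\mathrm{P}=\mathrm{NP}$~\cite{BGLR93}.
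\end{proof}

The following remark is not part of the proof. It explains why we keep all free vertices far from the junctions.

\begin{remark}\label{rem:shortcut}
The grid clause gadget in the September 2026 version of~\cite{MZ26} contains a path $v_1,\dots,v_6$ on which only $v_3$ is occupied, by an obnoxious robot $o$. A further neighbor $u_3$ of $v_3$ holds an obnoxious robot $o'$. The intended way past $v_3$ is to shift a long chain of robots into a variable gadget. However, a main robot $r$ on $v_2$ can also pass by the successive walks
\[
o\colon v_3v_4v_5,\quad r\colon v_2v_3v_4,\quad o'\colon u_3v_3v_2v_1,\quad
r\colon v_4v_3u_3,\quad o\colon v_5v_4v_3v_2,\quad r\colon u_3v_3v_4 .
\]
These $14$ moves leave $v_5$ and $v_6$ free, do not depend on the truth assignment, and cost less than the budget reserved for shifting the chain. So, as we read it, that construction also maps unsatisfiable formulas to yes-instances. Theorem~\ref{thm:main} shows that the statement it was meant to establish is true.
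\end{remark}

\section{Conclusion}

The hardness of making two robots meet on a grid can be traced to one effect: free vertices are expensive to fetch and cheap to reuse. Our reduction does not address the following questions.
\begin{itemize}
\item Is the case $k=2$ NP-hard on full rectangular grids? We rely on missing lattice points to create narrow stretches.
\item The kernelization lower bounds in~\cite{MZ26} are built on the gadgets of their NP-hardness reduction, and we have not reproved them. Can they be derived from Construction~\ref{con:grid}?
\end{itemize}

\end{document}
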